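# A SHARP CEILING FOR THE ROBUST KNOWLEDGE GRADIENT WITH MANY ALTERNATIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ryzhov, Defourny and Powell (2012) introduced the robust knowledge gradient (RKG) policy, which did far better in their experiments when it underestimated the sampling variance. We determine its performance when the alternatives outnumber the budget $N$, their values are independent standard normal, and the risk penalty $\alpha>0$ is fixed. If RKG takes the sampling variance to be $s$, the alternative that it implements has value

$$\min\left\{\sqrt{2\log N},\ \frac{\sqrt{3\log N}-\alpha\sqrt s}{\sqrt{1+s}}\right\}+o_P(1)$$

for any unbiased i.i.d. noise with a finite fourth moment. The first term is the most that any policy can achieve. The second is a ceiling that does not depend on the actual noise. For fixed $s$, the loss therefore vanishes exactly when $s<1/2$. Under normal noise, the risk-neutral knowledge gradient shows the opposite pattern. It is optimal to first order when its variance is correct, but loses a constant factor when $s=(\log N)^{-5}$, where RKG is asymptotically optimal.

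## 1 INTRODUCTION

Suppose that a manager has a long list of candidate designs and too little simulation time to study them all. One design will be built, and the manager wants some assurance about its quality. Each replication can go either to confirming the current favorite or to searching for a better one. The noise in the simulator is often poorly known when this choice is made.

Ryzhov et al. (2012) model this situation as a Bayesian ranking and selection (R&S) problem in which an alternative is scored by its posterior mean less $\alpha$ posterior standard deviations. Their RKG policy maximizes the expected one-step gain in the best score. For $\alpha=0$ it is the knowledge gradient (KG) policy of Gupta and Miescke (1996) and Frazier et al. (2008). Their Theorem 2 states that RKG samples every alternative infinitely often.

Their experiments contain a reversal that this theorem does not explain. With 50 alternatives, 50 replications and the correct variance, KG earns 17.7 on average and RKG earns 2.3, each using its own implementation decision. When the variance is understated a hundredfold, KG falls to 11.5 and RKG rises to 16.4.

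Later theory addresses other questions. Defourny et al. (2015) extend the robust model to continuous decisions. Ryzhov (2016) and Li and Gao (2022) analyze KG as the budget grows with the set of alternatives held fixed. Hong et al. (2022) and Li et al. (2025) let the number of alternatives grow, and show that elimination and greedy procedures can succeed on a linear budget. Simchowitz et al. (2021) bound the sensitivity of Bayesian policies to a misspecified prior. Frazier and Powell (2010) show that KG can undervalue a single noisy replication, and propose valuing batches of replications. We know of no published result that determines the performance of RKG with many alternatives, under either a correct or an incorrect variance.

We give such a result for identical normal priors and a fixed penalty, with an additive error that tends to zero. In the correctly specified normal model, let $s$ be the ratio of sampling variance to prior variance. If $s>1/2$, RKG earns asymptotically only the fraction $\sqrt{3/(2(1+s))}$ of the optimal robust objective. It needs a budget of at least $M^{2(1+s)/3-o(1)}$ to approach the best of $M$ alternatives. Any fixed assumed ratio below $1/2$ removes this loss, however noisy the simulator really is. We also prove an asymptotic version of the reversal between KG and RKG.

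Two ideas in the proofs come from earlier work. Ryzhov (2016) balances a polynomially small value of information against an exponentially small one to analyze expected improvement. Li et al. (2025) study greedy sampling through the running minimum and boundary-crossing times of a sample mean. Our main new step is to show that, after a short initial phase, RKG with high probability never returns to an alternative once it has moved on.

## 2 ROBUST RANKING AND SELECTION WITH MANY ALTERNATIVES

There are $M>N$ alternatives with independent values $\mu_x\sim\mathcal N(0,1)$. The $j$th replication of $x$ returns $\mu_x+\xi_{x,j}$. The errors are i.i.d. and independent of the values, with mean zero and a finite fourth moment. Their law does not depend on $N$. Let $\bar\xi_{x,j}$ be the average of the first $j$ errors of $x$.

The decision-maker uses the correct prior but treats the errors as $\mathcal N(0,s)$. After $j$ replications of $x$, the computed mean, standard deviation and *score* are

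$$\theta_{x,j}=\frac{j(\mu_x+\bar\xi_{x,j})}{j+s},\qquad \sigma_j=\sqrt{\frac{s}{j+s}},\qquad \ell_{x,j}=\theta_{x,j}-\alpha\sigma_j. \tag{1}$$

We call $j$ the *count* of $x$, and the largest current score the *level*. Let $b^N$ be the level after $N$ replications, and let $x^*$ be an alternative attaining it. This alternative is implemented. In the correctly specified model, the robust objective of Ryzhov et al. (2012) is $\mathbb E\,b^N$.

The *rival* of $x$ is a highest-scoring alternative other than $x$. The *gap* $\Delta$ of $x$ is the absolute difference between their scores. We say that $x$ *leads* if its score is at least its rival's, and *trails* if it is at most its rival's. Put

$$d_j=\sqrt{\sigma_j^2-\sigma_{j+1}^2}=\sqrt{\frac{s}{(j+s)(j+1+s)}},\qquad r_j=\alpha(\sigma_j-\sigma_{j+1}),$$

and let $f(z)=z\Phi(z)+\phi(z)$. RKG samples an alternative with the largest value of information. Equations (14)–(15) of Ryzhov et al. (2012) give this value as

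$$\nu_x=\begin{cases} r_j+d_jf\big(-(\Delta+r_j)/d_j\big)&\text{if $x$ leads},\\ d_jf\big(-(\Delta-r_j)/d_j\big)&\text{if $x$ trails}.\end{cases} \tag{2}$$

An alternative is *opened* when it is first sampled. Ties go to the unopened alternative of lowest index if it is among the maximizers, and are otherwise broken by any fixed rule. Alternatives are thus opened in the order $1,2,\dots$. Let $T_x$ be the number of replications made before $x$ is opened, and let $K$ be the number of alternatives opened within the budget.

At least two alternatives are unopened at every decision. At level $b$, each has value of information

$$G(b)=d_0f(-z(b)),\qquad z(b)=b\sqrt{1+s}+\alpha\sqrt s. \tag{3}$$

The run does not depend on $M$, so we may work with an infinite list of alternatives.

Write $u_x=\sqrt{2\log x}$. Any policy samples or implements at most $N+1$ alternatives. Listed in order of first use, their values are independent standard normal. Hence no policy can implement a value above $u_N+o_P(1)$. When $M=O(N)$, we also have $\max_x\mu_x=u_N+o_P(1)$.

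We let $s$ depend on $N$, subject to

$$(\log N)^{-A}\le s\le A \tag{4}$$

for a fixed $A\ge1$. Positive constants $c,C$ may change from line to line and depend only on $A$, the noise law, and $\alpha$ when it is fixed. Inequalities are asserted for sufficiently large $N$, and "w.h.p." means with probability tending to one.

The sequences $d_j$ and $r_j$ are nonincreasing, the first strictly so, and they satisfy $d_j\le1$ and $r_j\le\alpha d_j$. For $j\ge1$,

$$c\sqrt s/j\le d_j\le\sqrt s/j,\qquad c\alpha\sqrt s\,j^{-3/2}\le r_j\le \alpha\sqrt s\,j^{-3/2}. \tag{5}$$

The identity $f(-z)=\phi(z)\int_0^\infty ve^{-zv-v^2/2}\,dv$ shows that $f(-z)/\phi(z)$ is decreasing and that

$$c(1+z)^{-2}e^{-z^2/2}\le f(-z)\le e^{-z^2/2}\qquad(z\ge0). \tag{6}$$

Since $f'=\Phi$, both cases of (2) satisfy

$$d_jf(-\Delta/d_j)\le\nu_x\le r_j+d_j. \tag{7}$$

For fixed $\alpha$, (5) and (6) also give

$$j\Delta\ge\log N\quad\Longrightarrow\quad\text{the term containing $f$ in (2) is at most } e^{-c\log^2N}\le N^{-5}. \tag{8}$$

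When $\alpha>0$, a leader has $\nu\ge r_N\ge N^{-2}$. A trailing alternative with $j\Delta\ge\log N$ is then never chosen.

It remains to choose $\alpha$. Ryzhov et al. (2012) derive it from a confidence ellipsoid, which gives $\alpha^2\sim M$ at a fixed confidence level. That choice prevents all search in our setting.

**Proposition 1** *If $s$ is fixed and $\alpha^2/\log N\to\infty$, then w.h.p. RKG spends the whole budget on one alternative.*

*Proof:* Let $R=\sup_j|\theta_{1,j}|$, which is almost surely finite. As long as only alternative 1 has been sampled, its score is at least $-R-\alpha\sigma_1$. W.h.p. this exceeds the unopened score $-\alpha$, so alternative 1 leads. At count 1 we have $G(b)\le R+1<r_1$ w.h.p. At all counts $2\le j<N$ we have

$$z(b)\ge\big(\alpha(\sigma_1-\sigma_2)-R\big)/d_0\ge c\alpha$$

w.h.p., and therefore $G(b)<N^{-2}\le r_j$. □

From now on $\alpha$ is fixed. Under the decision-maker's model, the implemented alternative then exceeds its score with posterior probability $\Phi(\alpha)$, whatever the value of $M$.

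## 3 HOW THE ROBUST POLICY SPENDS ITS BUDGET

Define

$$H_N=\frac{\sqrt{3\log N}-\alpha\sqrt s}{\sqrt{1+s}},\qquad B_N=\min\{u_N,H_N\}.$$

**Theorem 1** *Fix $\alpha>0$ and suppose that (4) holds. Under RKG, each of $\mu_{x^*}$, $b^N$ and $\sqrt{2\log K}$ equals $B_N+o_P(1)$.*

The two terms reflect two costs. Finding an alternative of value $b$ takes about $e^{b^2/2}$ openings. RKG then samples that alternative until $r_j\le G(b)$, which takes about $e^{z(b)^2/3}$ replications. Progress ends when either cost reaches $N$.

We prepare the proof with three propositions. Fix $\eta\in(0,1/100]$ and put $x_0=\lceil\exp((\log N)^{1/3})\rceil$. Then $x_0=N^{o(1)}$, while every positive power of $x_0$ eventually exceeds every power of $\log N$. In particular, $s=x^{o(1)}$ uniformly over $x\ge x_0$.

**Proposition 2** *W.h.p., the following hold for all $x\ge x_0$.*

*(a) $|\mu_y|\le u_x+\eta$ for all $y\le x$.*

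*(b) $|\bar\xi_{y,j}|\le x^{-0.04}$ for all $y\le x$ and $j\ge x^{0.6}$.*

*(c) At least two indices $y<x$ satisfy $\inf_{j\ge1}(\mu_y+\bar\xi_{y,j})\ge u_x-\eta$.*

*(d) Any two of $\mu_1,\dots,\mu_x$ that are both at least $u_x-1$ differ by at least $x^{-0.01}$.*

*Proof:* We bound the probability of a failure for some $x\in[X,2X]$, where $X=2^k$ is large.

For (a), a union bound gives $4e^{-\eta u_X}$.

Sample averages form a reverse martingale, and $\mathbb E\bar\xi_{y,j}^4\le Cj^{-2}$. Doob's inequality gives

$$P\Big(\sup_{j\ge J}|\bar\xi_{y,j}|>a\Big)\le Ca^{-4}J^{-2}. \tag{9}$$

Thus (b) fails with probability at most $CX^{1+0.16-1.2}=CX^{-0.04}$.

A random walk with positive drift stays nonnegative with positive probability, so $P(\inf_j\bar\xi_{y,j}\ge-\eta/2)>0$. If also $\mu_y\ge u_{2X}-\eta/2$, then an index $y<X$ meets the condition in (c) throughout the block. This happens independently for each such $y$, with probability at least $X^{-1}e^{\eta u_X/4}$. By Chebyshev's inequality, (c) fails with probability at most $Ce^{-\eta u_X/4}$.

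For (d), a union bound over pairs gives $CX^{2}\Phi(1-u_X)\phi(u_X-1)X^{-0.01}\le Ce^{2u_X}X^{-0.01}$.

All four bounds are summable in $k$, and $x_0\to\infty$. □

We work on this event from now on. Call $y\le x$ *settled at stage $x$* if its count is at least $x^{0.6}$. By (1), (a) and (b), its score is then within $2x^{-0.04}$ of $\mu_y$. Together with (d), this gives a separation property:

**(S)** If two alternatives are settled at stage $x$ and one has score at least $u_x-1/2$, their scores differ by at least $x^{-0.02}$.

**Proposition 3** *Let $\alpha>0$ and $x_0\le x\le K$. At time $T_x$, the level $b$ satisfies $|b-u_x|\le2\eta$, and the leader has count at least $x^{0.65}$.*

*Proof:* Put $a=u_x-\eta$. One of the two alternatives in (c), say $y$, trails. Let $j\ge1$ be its count. Its score shows that $b\ge a/(1+s)-\alpha\ge cu_x$. Set

$$w_j=\sqrt{\frac{j+1+s}{s(j+s)}},\qquad \kappa=sw_1,\qquad c_0=\tfrac14(1+A)^{-3/2}.$$

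Then $A^{-1/2}\le w_j\le w_1$. Since $\kappa^2=1+s-(1+s)^{-1}$, we have $\kappa+2c_0\le\sqrt{1+s}$. From $\theta_{y,j}\ge aj/(j+s)$ we obtain

$$\frac{\Delta-r_j}{d_j}=\frac{b-\theta_{y,j}+\alpha\sigma_{j+1}}{d_j}\le\kappa b+(b-a)jw_j+\alpha\sqrt{j+s}.$$

We claim that

$$j>u_x^2\qquad\text{or}\qquad(b-a)jw_j+\alpha\sqrt{j+s}>c_0b. \tag{10}$$

If both fail, then $\nu_y\ge d_jf(-(\kappa+c_0)b)$, whereas $z(b)\ge(\kappa+2c_0)b$. The monotonicity of $f(-z)/\phi(z)$ gives

$$\frac{\nu_y}{G(b)}\ge d_je^{c_0^2b^2/2}\ge c\sqrt s\,u_x^{-2}x^{c}>1.$$

This contradicts the decision to open $x$, and proves (10). The argument so far is also valid for $\alpha=0$.

Suppose that $b<a-\eta$. The left side of the second inequality in (10) is then at most $-\eta j/\sqrt A+\alpha\sqrt{j+A}$, which is bounded above uniformly in $j$. As $b\ge cu_x\to\infty$, we must have $j>u_x^2$. But then

$$\ell_{y,j}\ge a-aA/j-\alpha\sqrt{A/j}=a-o(1)>b,$$

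which is impossible. Hence $b\ge u_x-2\eta$.

If the leader has count $i$, then $r_i\le G(b)\le e^{-b^2/2}\le x^{-1+o(1)}$. By (5), $i\ge x^{2/3-o(1)}\ge x^{0.65}$. The leader is therefore settled, and (a) gives $b\le u_x+2\eta$. □

**Proposition 4** *Let $\alpha>0$. W.h.p., for every $x_0\le x\le K$, RKG samples only $x$ from time $T_x$ until it opens $x+1$ or exhausts the budget.*

*Proof:* We first exclude near-ties. W.h.p.,

$$G(\ell_{y,j})\notin[r_j,\,r_j+N^{-5}]\quad\text{whenever }1\le y,j\le N\text{ and }\ell_{y,j}\ge0. \tag{11}$$

Indeed, for $b\ge0$ we have $|G'(b)|=\Phi(-z(b))\ge f(-z(b))\ge G(b)$. Since $r_j\ge N^{-2}$, the forbidden scores form an interval of length at most $N^{-3}$. Given the errors, $\ell_{y,j}$ is normal with density at most $1+A$. A union bound over $y$ and $j$ proves (11).

Let $y$ lead at time $T_x$, with score $b$ and count $j\ge x^{0.65}$. Suppose that only $x$ has been sampled since then. The current level is then some $b'\ge b$. We show that no alternative with index below $x$ is chosen next.

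First take such an alternative other than $y$, with count $i\ge1$ and score $\ell$. It trails, and its value of information at level $v$ is

$$V(v)=d_if\big((\ell+r_i-v)/d_i\big).$$

The decision at $T_x$ shows that $V(b)\le G(b)$. Wherever $V=G$, the inequality $d_i<d_0$ forces the argument of $f$ to be larger in $V$ than in $G$. Since $f'=\Phi$, we have $V'<G'$ at every such point. Thus $V-G$ can cross zero only downward, and $V(b')\le G(b')$. This alternative is not chosen.

Now consider $y$, and let $\Delta$ be its current gap. If $\Delta\ge x^{-0.62}$, then (8) applies. Either $y$ trails and is not chosen, or it leads and $\nu_y\le r_j+N^{-5}$. In the latter case $b'=b$. The decision at $T_x$ gives $r_j\le G(b)$, so (11) yields $\nu_y<G(b)$.

If $\Delta<x^{-0.62}$, the rival of $y$ has a positive score and has therefore been opened. By (S), its count $i$ is below $x^{0.6}$, so $d_i\ge x^{-0.61}>\Delta$. Alternative $y$ and its rival hold the two highest scores, so they have the same gap. By (5) and (7), the rival's value of information is at least $x^{-0.61}f(-1)$, while $\nu_y\le Cx^{-0.65}$. Again $y$ is not chosen. □

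*Proof of Theorem 1:* Fix $\delta\in(0,1)$, take $\eta=\delta/100$, and work on the events above.

*The initial phase.* Consider a decision made before $x_0$ is opened. If the leader is not settled at stage $x_0$, its value of information is at least $r_{x_0}\ge x_0^{-2}$. If it is settled, the level is at most $u_{x_0}+1$, and $G(b)\ge x_0^{-C}$. Since $\nu\le C/j$ at count $j\ge1$, no alternative receives more than $x_0^C$ replications in this phase. The phase lasts $N^{o(1)}$ steps, so $K\ge x_0$.

*Upper bound on $K$.* At time $T_K$ we have $r_N\le G(b)\le e^{-z(b)^2/2}$. By (4) and (5), $z(b)^2\le3\log N+O(\log\log N)$, so $b\le H_N+o(1)$. Proposition 3 and $K\le N$ give

$$u_K\le B_N+3\eta.$$

*Lower bound on $K$.* For $x_0\le x\le K$, let $n_x$ be the final count of $x$. By Proposition 4, all of these replications are made while the rival of $x$ is the leader from time $T_x$. That rival is settled and has score at least $u_x-2\eta$.

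Let $\Lambda_x$ be the last $j$ with $|\bar\xi_{x,j}|>\eta$, or zero if there is none. These variables are i.i.d. and have finite mean by (9).

Call $x$ a *contender* if $\mu_x\ge u_x-4\eta$. A non-contender whose count exceeds $\Lambda_x$ trails by at least $\eta$. By (8), it satisfies

$$n_x\le\Lambda_x+\eta^{-1}\log N+2. \tag{12}$$

The expected number of contenders in $[x_0,N]$ is at most $\sum_{x\le N}x^{-1}e^{4\eta u_N}$. W.h.p. there are at most $e^{5\eta u_N}$ of them.

Suppose that a contender $x$ is chosen at a count $j\ge x^{0.6}$. By (S) and (8), it must lead and have $\nu_x\le2r_j$. Its score is at most $u_x+2\eta$, so $G(u_x+2\eta)\le2r_j$. Therefore

$$n_x\le N^{0.6}+1+C\,G(u_K+2\eta)^{-2/3}. \tag{13}$$

Now suppose that $u_K\le B_N-\delta$. Then $K\le m:=Ne^{-\delta u_N/2}$, and $z(u_K+2\eta)\le\sqrt{3\log N}-\delta/2$. By (6), the right side of (13) is at most $Ne^{-\delta u_N/3}$. Adding up all replications gives

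$$N\le N^{o(1)}+\sum_{x\le m}\big(\Lambda_x+\eta^{-1}\log N+2\big)+Ne^{(5\eta-\delta/3)u_N}.$$

The right side is $o_P(N)$ by Markov's inequality. Hence w.h.p. $u_K>B_N-\delta$.

*The implemented alternative.* By Proposition 4, $x^*$ is either $K$ or the leader from time $T_K$, and $b^N\ge u_K-2\eta$. In the second case $x^*$ is settled, so both $b^N$ and $\mu_{x^*}$ lie within $3\eta$ of $u_K$.

Suppose that $x^*=K$, with final count $k$. Since $b^N>0$, (1) gives $\mu_K+\bar\xi_{K,k}\ge b^N$. If $\bar\xi_{K,k}\le\eta$, this inequality and (a) again place $b^N$ and $\mu_K$ within $3\eta$ of $u_K$.

It remains to exclude a lucky newcomer, for which $\bar\xi_{K,k}>\eta$. Proposition 4 gives $T_K=N-k$. For fixed $k$, the events $\{T_x=N-k\}$ are disjoint in $x$, and each is independent of the value and errors of alternative $x$. The probability of this last case is therefore at most

$$\sum_{k\ge1}P\big(\bar\xi_{1,k}>\eta,\ \ \mu_1+\bar\xi_{1,k}\ge u_{x_0}-1\big).$$

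Each term tends to zero as $N\to\infty$, and is at most $C\eta^{-4}k^{-2}$ by (9). The sum tends to zero by dominated convergence. Since $\delta$ was arbitrary, the theorem follows. □

We now draw the consequences for fixed $s$. Define

$$\rho(s)=\min\left\{1,\sqrt{\frac{3}{2(1+s)}}\right\}.$$

**Corollary 1** *Fix $\alpha>0$ and $s>0$.*

*(i) Under RKG, $\mu_{x^*}/u_N\to\rho(s)$ in probability, and $K=N^{\rho(s)^2+o_P(1)}$. The loss $u_N-\mu_{x^*}$ tends in probability to $0$ if $s<1/2$, to $\alpha/\sqrt3$ if $s=1/2$, and to infinity if $s>1/2$.*

*(ii) If the errors really are $\mathcal N(0,s)$, the ratio of $\mathbb E\,b^N$ under RKG to its supremum over policies tends to $\rho(s)$. The ratio tends to one if RKG is instead run on averages of $k$ replications, for any fixed integer $k>2s$.*

*(iii) Replace the assumption $M>N$ by $N=\lfloor M^\lambda\rfloor$, where $1\le\lambda<2(1+s)/3$. Under RKG, $\mu_{x^*}/\max_x\mu_x\to\rho(s)\sqrt\lambda<1$ in probability.*

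*Proof:* Part (i) follows by evaluating $B_N$.

In (ii), every policy satisfies $\mathbb E\,b^N\le\mathbb E\mu_{x^*}\le(1+o(1))u_N$. Under RKG, $|\mu_{x^*}|/u_N$ is dominated by the uniformly integrable sequence $\max_{x\le N+1}|\mu_x|/u_N$. Hence $\limsup\mathbb E\,b^N/u_N\le\rho(s)$. Theorem 1 and $b^N\ge-\alpha$ give the matching lower bound.

Averaging produces a correctly specified problem with variance $s/k<1/2$ and budget $\lfloor N/k\rfloor$. Leftover replications cannot lower the objective, because (2) is nonnegative. The resulting policy earns $(1-o(1))u_N$, which proves both claims in (ii).

In (iii), the run on an infinite list opens $M^{\lambda\rho(s)^2+o_P(1)}$ alternatives, which is w.h.p. fewer than $M-1$. It then coincides with the run on $M$ alternatives. Finally, $u_N/u_M\to\sqrt\lambda$. □

Part (iii) limits any quantitative strengthening of the consistency theorem of Ryzhov et al. (2012). No budget of the form $M^\lambda$ with a single exponent $\lambda$ suffices for correctly specified RKG at all noise levels. By part (i), a budget of $M-1$ already gives vanishing loss once the assumed variance is fixed below $1/2$.

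## 4 COMPARISON WITH THE RISK-NEUTRAL POLICY

Theorem 1 shows that understating the variance can help RKG. We now show that a severe understatement harms KG, so that the risk penalty provides real protection.

**Theorem 2** *Let $\alpha=0$, and let the errors be $\mathcal N(0,t)$ for a fixed $t>0$.*

*(i) If $s=t$, then $\mu_{x^*}/u_N\to1$ in probability.*

*(ii) If $s=(\log N)^{-5}$, then $\mu_{x^*}/u_N\to(1+t)^{-1/2}$ in probability.*

*Proof:* Both cases of (2) now read $\nu_x=d_jf(-\Delta/d_j)$.

(i) The sequence $(\theta_{y,j})_j$ has independent centered normal increments with total variance 1. Lévy's inequality gives $P(\sup_j\theta_{y,j}>v)\le2\Phi(-v)$. As in Proposition 2(a), we may therefore assume that $\sup_j\theta_{y,j}\le u_x+\eta$ for all $x\ge x_0$ and $y\le x$. Before $x_0$ is opened, this gives $G(b)\ge x_0^{-C}$, so the initial phase again lasts $N^{o(1)}$ steps.

At time $T_x$ with $x\ge x_0$, apply (10), noting that $b-a\le2\eta$. The trailing alternative from (c) must have count $j\ge cu_x/\eta$. From then on, its score is at least $a-as/j\ge u_x-C\eta$. Fix $\eta$ small enough that $C\eta\le1/4$. The level then stays at or above $u_x-1/4$ from time $T_x$ onward.

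We have $G(b)\ge N^{-C}$ at all times. By (8), no alternative with $j\Delta\ge\log N$ is chosen. Also, the rival of a chosen alternative has at least as large a count. Otherwise the rival would have a larger $d_j$ and no larger gap, and hence a larger value of information.

Let $x\ge x_0$ be the most recently opened alternative. If the next choice had count $j\ge x^{0.6}$, both it and its rival would be settled at stage $x$, and one of them would lead. Then (S) would give $j\Delta\ge\log N$, a contradiction. So no count exceeds $N^{0.6}+1$.

An alternative $x\ge x_0$ with $\mu_x<u_x-1$ trails by at least $1/2$ once its count exceeds $\Lambda_x$. It receives at most $\Lambda_x+2\log N+2$ replications. The expected number of all other alternatives up to index $N$ is at most $x_0+\sum_{x\le N}x^{-1}e^{u_N}=N^{o(1)}$. Thus, w.h.p.,

$$N\le N^{0.7}+\sum_{x\le K}(\Lambda_x+2\log N+2).$$

It follows that w.h.p. $K\ge N/\log^2N$, and hence $b^N\ge u_N-1$.

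The model is correct and $b^N\ge0$, so $\mathbb E\mu_{x^*}=\mathbb E\,b^N\ge(1-o(1))u_N$. Moreover, $\mathbb E(\mu_{x^*}-u_N)^+\le(N+1)f(-u_N)\le2$. Together these give $\mathbb E|\mu_{x^*}-u_N|=o(u_N)$.

(ii) Let $Y_x=(\mu_x+\xi_{x,1})/\sqrt{1+t}$. These variables are independent standard normal, and w.h.p. the first $N$ are all at most $2u_N$. We show that w.h.p. KG never samples an alternative twice.

Suppose that the first $n$ decisions opened new alternatives. If the level is zero, the next decision does so too. If it is $b>0$, an opened alternative can be chosen only if its gap is below $bd_1/d_0\le b\sqrt s$. No gap is smaller than the leader's. The two largest of $Y_1,\dots,Y_n$ must then lie in $(0,2u_N]$ and differ by at most $g=2\sqrt s\,u_N$. Call this event $E_n$.

Given the second largest observation, the largest is a standard normal conditioned to exceed it. The normal hazard rate on $[0,2u_N]$ is at most $Cu_N$, so $P(E_n)\le Cgu_N$. At the first $n$ for which $E_n$ occurs, $Y_n$ is one of the two largest observations. By exchangeability,

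$$P\Big(\bigcup_{n\le N}E_n\Big)\le\sum_{n=2}^N\frac2n\,Cgu_N\le C\sqrt s\,\log^2N\to0.$$

W.h.p., KG therefore implements the alternative with the largest of $Y_1,\dots,Y_N$. The residuals $\mu_x-Y_x/\sqrt{1+t}$ are i.i.d. normal and independent of all the $Y_x$. Hence $\mu_{x^*}=u_N/\sqrt{1+t}+O_P(1)$. □

Table 1 combines Theorems 1 and 2.

*Table 1: Limits in probability of $\mu_{x^*}/u_N$ when the errors are $\mathcal N(0,t)$ with $t>1/2$.*

| Policy | Correct variance, $s=t$ | Understated variance, $s=(\log N)^{-5}$ |
|---|---|---|
| KG | $1$ | $\sqrt{1/(1+t)}$ |
| RKG, any fixed $\alpha>0$ | $\sqrt{3/(2(1+t))}$ | $1$ |

The ranking reverses between the columns, and the winner's advantage in each column is unbounded as $t$ grows.

In the experiments of Ryzhov et al. (2012), the prior variances average 250. On that scale, the correct sampling variance corresponds to $s=40$, for which $\rho(s)\approx0.19$. The understated variance corresponds to $s=0.4$, just below the threshold. Those experiments have unequal prior variances and only 50 alternatives, so our theorems offer a mechanism for the observed reversal without predicting the reported numbers.

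## 5 CONCLUSION

With many identically distributed normal alternatives and a fixed risk penalty, RKG has a ceiling set by the variance that it assumes. For a fixed assumed variance, the loss vanishes exactly when that variance is less than half the prior variance. One can meet this condition by understating the noise, or by averaging replications if the model should remain correct.

We have not treated unequal prior variances, or penalties that grow too slowly for Proposition 1 to apply. Our negative result for KG requires an assumed variance that tends to zero, and we make no claim about KG under a fixed incorrect variance.
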